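\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\En}{\mathcal E}
\newcommand{\adv}{\operatorname{adv}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{How Many Samples for How Many States?\\
Scaling Laws for Finite-Memory Testing via Stochastic Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hypothesis test with little memory must discard evidence as it reads.
We study how many samples are needed to distinguish two arbitrary
distributions with $w$ memory states and a clock. We give an explicit
divergence $D_w$ and prove that every such test needs $\Omega(1/D_w)$
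samples. A matching test exists once $w$ exceeds any fixed positive power
of the inverse Hellinger distance. For the coin problem with $n$ tosses and
bias $n^{-c}$, $1/3<c<1/2$, the optimal memory is therefore
$(3c-1)\log_2n+O(1)$ bits. Earlier work determined it up to a constant
factor. Predicting the majority of $n$ fair tosses in a fixed number $p$ of
passes takes $(\frac1{2p}+o(1))\log_2n$ bits, at every fixed success
probability in $(1/2,1)$. The proofs treat each Bayesian update as a
stochastic rounding and add up the rounding variances. An update drops out
of this sum when its rounding cell is short relative to the probability of
the state being updated.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The likelihood-ratio test keeps a single running sum. With exact
arithmetic, it distinguishes two distributions using a number of samples of
the order of their inverse squared Hellinger distance. A machine with $w$
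states cannot store this sum exactly. Testing under that restriction goes
back to \citet{cover1969} and \citet{hellman1970}, who allowed unlimited
data, and to \citet{cover1976} for finite samples. See \citet{berg2024} for
a survey.

The best understood finite-sample instance is the \emph{coin problem}:
decide from $n$ tosses whether the probability of heads is $\frac12+\beta$
or $\frac12-\beta$. \citet{bgw2020} proved that $\Omega(\log n)$ bits are
needed at the scale $\beta\asymp n^{-1/2}$. For $\beta=n^{-c}$,
\citet{bgz2021} showed that $O(\log n)$ states suffice when $c<1/3$ and
that polynomially many are needed when $c>1/3$. \citet{bglwwz2024} proved
that computing the majority of fair tosses in $p$ passes, with success
probability near one, takes $\Omega(p^{-1}\log n)$ bits. They also noted an
obstacle to extending their method to larger biases. These results fix the
number of bits up to a constant factor, and hence the number of states up
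to a polynomial. To our knowledge, the rate at which states can be exchanged
for samples has remained open, both for the coin and for general
distributions. This is the question we address:
\begin{center}
\emph{Given two distributions and $w$ memory states, how many samples does
the best test need?}
\end{center}

Our approach has a parallel in low-precision training. \citet{wang2026} obtain
matching bounds for SGD with stochastic rounding (SR) through second
moments. Each rounding to a cell $[\ell,u]$ contributes a nonnegative term
governed by the variance $(x-\ell)(u-x)$, and order-preserving comparison
recursions control how these terms accumulate. We apply a similar accounting to
a different object. Bayes' rule moves a posterior without changing its
mean, so it is an SR to a random cell. Here rounding variance measures
progress, and an upper bound on its accumulation limits every testing
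algorithm. To obtain that bound we extend an inequality that
\citet{paterson2009} introduced for the maximum overhang of a stack of
blocks.

\paragraph{Summary of main contributions.}
\begin{itemize}[leftmargin=*,itemsep=2pt,topsep=3pt]
\item \textbf{A sample--memory law for every pair of distributions}
(Section~\ref{sec:general}). We identify the divergence that replaces the
squared Hellinger distance under a memory constraint. The lower bound has
no assumptions. The upper bound matches it within a constant factor at
polynomial width, and within an arbitrarily small power at logarithmic
width.
\item \textbf{The optimal width for the coin problem}
(Sections~\ref{sec:coin}--\ref{sec:passes}). For bias $n^{-c}$ with
$1/3<c<1/2$, the optimal number of states is $\Theta(n^{3c-1})$. We also
give a multi-pass lower bound throughout this range.
\item \textbf{Consequences for memory allocation}
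(Section~\ref{sec:implications}). We describe which observations are
useful, show that changing the width over time cannot lower the order of
the total size for the coin, and find the leading constant in the memory
needed for majority.
\end{itemize}
Appendix~\ref{app:related} discusses earlier work and the origins of the
tools. Appendices~\ref{app:sr}--\ref{app:passes} contain the proofs.

\section{Model setup}
\label{sec:setup}

\paragraph{Hypotheses and evidence.}
Let $P_+\ne P_-$ be known probability measures on the same space, and let
$P_0=(P_++P_-)/2$. Write
\begin{equation}\label{eq:delta}
 dP_\pm=(1\pm\delta)\,dP_0,\qquad |\delta|\le1,\qquad \E_0\delta=0.
\end{equation}
The samples $X_1,\dots,X_n$ are i.i.d.\ from $P_+$ or from $P_-$.
The number $|\delta(X)|$ measures the strength of the evidence in $X$.

\paragraph{Finite-memory testers.}
A tester of length $n$ and width $w$ starts in a fixed state $M_0$ and
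updates
\begin{equation}\label{eq:tester}
 M_t=f_t(M_{t-1},X_t)\in\{1,\dots,w\},\qquad 1\le t\le n.
\end{equation}
It accepts or rejects according to $M_n$. The measurable maps $f_t$ are
arbitrary and may depend on $t$, so the clock is free. This is the
read-once branching program model used for the coin problem. A randomized
tester is a mixture of deterministic ones, so randomness is also free.
Its \emph{advantage} is
\[
 \adv=P_+^{\otimes n}(\text{accept})-P_-^{\otimes n}(\text{accept}).
\]
Some deterministic member of the mixture has at least the same advantage.
Let $n^*(w)$ be the least length at which a tester of width $w$ has both
error probabilities at most $1/3$. Such a tester has $\adv\ge1/3$.

A \emph{$p$-pass tester with $s$ bits} reads the same samples $p$ times in
the same order. It has $2^s$ states at all times, including between passes,
and its maps may depend on the pass.

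\paragraph{Stochastic rounding.}
For a cell $I=[\ell,u]$ and $x\in I$, let $Q_I(x)$ be the random element of
$\{\ell,u\}$ with mean $x$. Its variance is
\begin{equation}\label{eq:cell}
 \nu_I(x)=(x-\ell)(u-x).
\end{equation}
For $x\notin I$, put $Q_I(x)=x$.

\section{Scaling laws for finite-memory testing}
\label{sec:laws}

\subsection{Main result for general distributions}
\label{sec:general}

Define
\begin{equation}\label{eq:Dw}
 T(\tau)=\E_0\big[\delta^2\one\{|\delta|\ge\tau\}\big],\qquad
 D_w=\sup_{\tau>0}\ \min\{1,w\tau\}\,T(\tau),
\end{equation}
and put $D_\infty=\E_0\delta^2$ and $R=D_\infty/D_w\ge1$.
The quantity $D_\infty$ is comparable to the squared Hellinger distance, so
unlimited memory requires $\Theta(1/D_\infty)$ samples. The part of
$D_\infty$ carried by evidence of strength at least $\tau$ is $T(\tau)$.
A counter that resolves such evidence has about $1/\tau$ states. The factor
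$\min\{1,w\tau\}$ is the fraction of that counter which fits in memory.

The following theorem shows that $R$ is the price of limited memory.

\begin{theorem}[Sample--memory law]\label{thm:main}
There is a universal constant $C$ such that the following hold for all
$P_+\ne P_-$.
\begin{enumerate}[label=(\roman*)]
\item Every tester in which $M_t$ takes at most $w_t$ values satisfies
\begin{equation}\label{eq:lower}
 \adv^3\le648\sum_{t=0}^{n-1}D_{w_t}.
\end{equation}
In particular, $n^*(w)\ge1/(CD_w)$ for every $w$.
\item If $r\ge1$ is an integer and $w\ge CrR^{1/r}$, then
$n^*(w)\le C^r/D_w$. A deterministic tester attains this bound.
\end{enumerate}
\end{theorem}

Part (i) is proved in Appendix~\ref{app:lower}. Its main step concerns a
discounted second moment of the posterior. Rounding a state of probability
$m$ increases this quantity by at most $3m$ times the cell variance
\eqref{eq:cell}, and does not increase it at all when the cell is short
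relative to $m$. Part (ii) is proved in Appendix~\ref{app:upper} by nesting
cyclic counters.

Taking $\tau=\sqrt{D_\infty/2}$ in \eqref{eq:Dw} and using
$T(\tau)\ge D_\infty-\tau^2$ gives $R\le3D_\infty^{-1/2}$. The two choices
$r=\lceil1/(2\eta)\rceil$ and $r=\lceil\eta\log(2R)/\log C\rceil$ then give
the following statement.

\begin{corollary}[Polynomial and logarithmic width]\label{cor:width}
For each $\eta>0$ there is $C_\eta$ such that, uniformly over $P_+\ne P_-$,
\begin{align*}
 \frac1{CD_w}\le n^*(w)&\le\frac{C_\eta}{D_w}
   &&\text{if } w\ge C_\eta D_\infty^{-\eta},\\
 \frac1{CD_w}\le n^*(w)&\le\frac{C_\eta R^\eta}{D_w}
   &&\text{if } w\ge C_\eta\log(2R).
\end{align*}
\end{corollary}

Some restriction on the width is necessary in the upper bound. At constant
width, the coin problem needs superpolynomially many samples in $1/\beta$
\citep{brody2010,steinberger2013}.

\subsection{Special case: the coin problem}
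\label{sec:coin}

For the coin, $|\delta|=2\beta$, so $D_w=4\beta^2\min\{1,2w\beta\}$.
For each fixed $\eta>0$, Corollary~\ref{cor:width} gives
\begin{equation}\label{eq:coin}
 n^*(w)\asymp_\eta\frac1{\beta^2}+\frac1{w\beta^3}
 \qquad\text{when }w\ge C'_\eta\beta^{-\eta}.
\end{equation}
Thus the sample size is inversely proportional to the number of states
until that number reaches order $1/\beta$. Solving \eqref{eq:coin} for $w$,
and using \eqref{eq:lower} to exclude all smaller widths, gives the optimal
memory.

\begin{corollary}[Optimal width]\label{cor:coin}
Fix $c\in(1/3,1/2)$. As $n\to\infty$, the least width that solves the coin
problem with $n$ tosses and bias $n^{-c}$ is $\Theta_c(n^{3c-1})$. The least
memory is $(3c-1)\log_2n+O_c(1)$ bits.
\end{corollary}

\subsection{Multiple passes}
\label{sec:passes}

The next theorem shows that, up to a lower-order term, $p$ passes divide
the memory requirement by at most $p$. Appendix~\ref{app:passes} gives its
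proof.

\begin{theorem}[Multi-pass bound]\label{thm:passes}
Every $p$-pass tester with $s$ bits for the coin problem satisfies
\begin{equation}\label{eq:passes}
 |\adv|\le16\,\beta\,\big((p-1)s+2\big)\,\big(n2^{ps}\big)^{1/3}.
\end{equation}
In particular, solving the problem at $\beta=n^{-c}$, $1/3<c<1/2$, requires
$ps\ge(3c-1)\log_2n-3\log_2\log_2n-O(1)$. For fixed $p$ and $c$ and large
$n$, $s=\frac cp\log_2n+O_p(1)$ bits suffice.
\end{theorem}

\begin{table}[htbp]\centering\small
\caption{Memory in bits, for fixed $p$ and $1/3<c<1/2$. The earlier bounds
are from \citet{bgz2021}, \citet{bgw2020} and \citet{bglwwz2024},
respectively. The last two rows follow from Corollary~\ref{cor:majority}.}
\smallskip
\begin{tabular}{@{}lcc@{}}
\toprule
Task & Earlier bound & This paper\\
\midrule
Bias $n^{-c}$, one pass & $\Theta(\log n)$ & $(3c-1)\log_2n+O(1)$\\
Majority, one pass & $\Theta(\log n)$ & $\frac12\log_2n+O(1)$\\
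Majority, $p$ passes & $\Omega(p^{-1}\log n)$
  & $\frac1{2p}\log_2n+O(\log\log n)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Implications for low-memory testing}
\label{sec:implications}

\subsection{Where: which observations are useful}

When does limited memory cost only a constant factor in samples?
If $T(\tau)\ge D_\infty/2$, then $O(1/\tau)$ states suffice by
Theorem~\ref{thm:main}(ii) with $r=1$. Conversely, if
$n^*(w)\le K/D_\infty$, then $D_w\ge D_\infty/(CK)$, which implies
$T(1/(CKw))\ge D_\infty/(CK)$. A constant share of the divergence must
therefore come from evidence of strength $\Omega(1/w)$.

For example, let $P_\pm$ be Bernoulli with means $\pi(1\pm\beta)$, where
$\pi\le1/2$ and $\beta\le1$. Then $D_\infty\asymp\pi\beta^2$ and
$D_w\asymp\pi\beta^2\min\{1,w\beta\}$. The number of states needed for the
unconstrained sample size is of order $1/\beta$, whatever the value of
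$\pi$. Pairs with equal Hellinger distance can thus have very different
memory requirements.

\subsection{When: changing the width over time}

Can a tester save states by using more of them late in the stream, or
early? Define its size by $N=\sum_{t<n}w_t$. For the coin,
$D_w\le8w\beta^3$, so \eqref{eq:lower} gives
\begin{equation}\label{eq:size}
 \adv\le18\,\beta N^{1/3}.
\end{equation}
A tester of width $O(1/\beta)$ and length $O(1/\beta^2)$ solves the problem.
Hence the optimal size is $\Theta(\beta^{-3})$, and no width schedule
improves its order.

Letting $\beta\to0$ in \eqref{eq:size}, after changing the signs of some
inputs, also gives a Fourier bound. Every
$f:\{-1,1\}^n\to\{0,1\}$ computed by a tester of size $N$ satisfies
$\sum_i|\E[f(X)X_i]|\le5N^{1/3}$ for uniform $X$.

\subsection{How many bits: predicting the majority}

Suppose now that the tosses are fair, $n$ is odd, and the task is to output
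their majority. The following result is proved in
Appendix~\ref{app:majority}.

\begin{corollary}[Majority]\label{cor:majority}
Fix $p\ge1$ and $\gamma\in(0,1/2)$. The least memory with which a $p$-pass
algorithm outputs the majority with probability at least $\frac12+\gamma$ is
\[
 \tfrac1{2p}\log_2n+O_{p,\gamma}(\log\log n)\quad\text{bits}.
\]
For $p=1$, it is $\frac12\log_2n+O_\gamma(1)$ bits.
\end{corollary}

In one pass, success probabilities $0.51$ and $0.999$ therefore require the
same memory up to an additive constant.

\section{Conclusion}

Viewing Bayesian updates as stochastic roundings gives a sample--memory law
for simple hypothesis testing. The law is tight up to constants for every
pair of distributions at polynomial width. Two gaps remain. At
subpolynomial width our bounds differ by the factor $C^r$, and the upper
bound does not apply below logarithmic width. For $p\ge2$ and
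$1/3<c<1/2$, Theorem~\ref{thm:passes} does not determine the leading
constant in the number of bits.

\appendix

\section{Related work}
\label{app:related}

\paragraph{Testing under information constraints.}
\citet{hellman1970} found the optimal limiting error of time-invariant
finite-state tests. \citet{cover1969} showed that time-varying tests with a
constant number of states can be consistent. We study the sample size in
the time-varying model. If each sample is quantized separately and all
messages are kept, the sample size grows by at most a logarithmic factor
\citep{pensia2024}. Equation~\eqref{eq:coin} shows a polynomial cost for
memory.

\paragraph{The coin problem.}
\citet{brody2010} and \citet{steinberger2013} treat constant width. The
closest earlier result is that of \citet{bgz2021}, who discovered the
threshold $n^{-1/3}$. They also introduced a way to run recursive majority
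without a stack, and Lemma~\ref{lem:compose} follows that idea. Recent work
studies the coin problem in broadcast and two-party models
\citep{kazemi2026,diddapur2026}.

\paragraph{Rounding and mass movement.}
From \citet{wang2026} we take the language of SR and cell variances; they
also use order-preserving comparisons. We use none of their
theorems. The representation of a law by $x\mapsto\E|x-Z|$, under which SR
replaces an arc by its chord, is classical \citep{chacon1976}.
\citet{paterson2009} compare the second moment of a distribution with its
mean absolute difference to show that moving constant mass a distance $d$
takes $\Omega(d^3)$ local moves. Our energy combines the same two
quantities, and the second-moment bound in Lemma~\ref{lem:chain} is
essentially their result. The additions here are the reduction from
testing, the threshold in Lemma~\ref{lem:atom} that yields $D_w$, the
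multi-pass argument, and the matching tester for general distributions.

\section{Stochastic rounding and a discounted second moment}
\label{app:sr}

This appendix defines the quantity used in the lower bound.
Lemma~\ref{lem:area} compares it with the second moment, and
Lemma~\ref{lem:atom} bounds its increase under one rounding.

\subsection{Potentials and energy}

For a bounded random variable $Z$ with mean zero, let $U_Z(x)=\E|x-Z|$.
This function is convex. Moreover, $U_Z(x)-|x|$ equals $2\E(Z-x)_+$ for
$x\ge0$ and $2\E(x-Z)_+$ for $x\le0$. Therefore
\begin{equation}\label{eq:area}
 \int_\R\big(U_Z(x)-|x|\big)\,dx=\E Z^2.
\end{equation}
Let $\mathcal V$ be the set of Lipschitz functions $v$ such that
$v(x)\ge|x|$, with equality for all large $|x|$. It contains every $U_Z$.
Fix $\lambda>0$ and define
\begin{equation}\label{eq:energy}
 \En(v)=\int_\R\Big[v(x)-|x|+\frac\lambda2\big(v'(x)^2-1\big)\Big]dx,
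 \qquad
 \Psi(Z)=\inf\{\En(v):v\in\mathcal V,\ v\ge U_Z\}.
\end{equation}
Taking $v(x)=|x|$ gives $\Psi(0)\le0$. By conditional Jensen,
$U_{\E[Z\mid\mathcal G]}\le U_Z$ for every $\sigma$-field $\mathcal G$, so
\begin{equation}\label{eq:merge}
 \Psi(\E[Z\mid\mathcal G])\le\Psi(Z).
\end{equation}

The infimum in \eqref{eq:energy} can be restricted to convex $v$. Indeed,
the convex envelope $\check v$ of $v\ge U_Z$ satisfies
$U_Z\le\check v\le v$, and hence lies in $\mathcal V$. On each component of
the bounded open set $\{\check v<v\}$, it is the chord of $v$, and a chord
minimizes $\int v'^2$ for given endpoint values. Elsewhere
$\check v'=v'$ almost everywhere. Thus $\En(\check v)\le\En(v)$.

\begin{lemma}[Second-moment comparison]\label{lem:area}
For every bounded $Z$ with mean zero,
$\E Z^2\le2\Psi(Z)+\frac43\lambda^2$.
\end{lemma}
\begin{proof}
Take $v\in\mathcal V$ with $v\ge U_Z$ and put $g=v-|x|\ge0$. Since
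$v'^2-1=g'^2+2\sgn(x)g'$,
\[
 \En(v)=\int g+\frac\lambda2\int g'^2-2\lambda g(0).
\]
We have $\frac12g+\frac\lambda2g'^2\ge\sqrt{\lambda g}\,|g'|$. The right
side integrates to at least $\frac43\sqrt\lambda\,g(0)^{3/2}$, because $g$
has compact support. The function
$y\mapsto\frac43\sqrt\lambda\,y^{3/2}-2\lambda y$ has minimum
$-\frac23\lambda^2$, at $y=\lambda$. Hence
$\En(v)\ge\frac12\int g-\frac23\lambda^2$. Finally $\int g\ge\E Z^2$ by
\eqref{eq:area}.
\end{proof}

\subsection{Rounding one atom}

\begin{lemma}[Short cells do not contribute]\label{lem:atom}
Let $Z$ be bounded with mean zero, and suppose $\Pr(Z=z)\ge m>0$. Let
$a,b\ge0$ be bounded random variables. Obtain the law of $Z'$ from that of
$Z$ by replacing mass $m$ at $z$ with $m$ times the law of
$Q_{[z-a,z+b]}(z)$. Then
\begin{equation}\label{eq:atom}
 \Psi(Z')\le\Psi(Z)+3m\,\E\big[ab\,\one\{a+b>\lambda m\}\big].
\end{equation}
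\end{lemma}
\begin{proof}
Fix a convex $v\in\mathcal V$ with $v\ge U_Z$. For fixed $a,b$, write
$h=a+b$, $I=[z-a,z+b]$ and
\[
 g(x)=m\big(\E|x-Q_I(z)|-|x-z|\big).
\]
We construct $\tilde v\in\mathcal V$ such that
\begin{equation}\label{eq:repair}
 \tilde v\ge U_Z+g,\qquad
 \En(\tilde v)\le\En(v)+3mab\,\one\{h>\lambda m\}.
\end{equation}
If $ab=0$, take $\tilde v=v$. Otherwise $g$ is the tent function supported
on $I$ with height $2mab/h$ at $z$. Thus
\[
 \int g=mab=m\nu_I(z),\qquad \int g'^2=\frac{4m^2ab}h.
\]

\emph{Long cells: $h>\lambda m$.}
Take $\tilde v=v+g$. Since $v'$ is nondecreasing and $g\ge0$,
$\int v'g'=-\int g\,dv'\le0$. Therefore
\[
 \En(\tilde v)-\En(v)\le\int g+\frac\lambda2\int g'^2
 =mab\Big(1+\frac{2\lambda m}h\Big)\le3mab.
\]

\emph{Short cells: $h\le\lambda m$.}
The interval $J=[z-\lambda m,z+\lambda m]$ contains $I$. The function
$U_0(x)=U_Z(x)-m|x-z|$ is convex. Let $L$ be its chord over $J$, and define
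\[
 q(x)=L(x)+\frac{\lambda m^2}2+\frac{(x-z)^2}{2\lambda},\qquad x\in J.
\]
At both endpoints of $J$, $q=U_0+\lambda m^2=U_Z\le v$. For $x=z+y\in I$,
\[
 (U_Z+g)(x)=U_0(x)+\frac mh\big(2ab+(b-a)y\big).
\]
Use $L\ge U_0$ on $J$ and minimize the remaining quadratic over $y\in\R$:
\[
 (q-U_Z-g)(x)\ge
 \frac{\lambda m^2}2\Big(1-\frac{(b-a)^2}{h^2}\Big)-\frac{2mab}h
 =\frac{2mab}h\Big(\frac{\lambda m}h-1\Big)\ge0.
\]
Let $\chi=(q-v)_+$ on $J$ and $\chi=0$ elsewhere. This function is
Lipschitz. Take $\tilde v=v+\chi$. Then $\tilde v\ge q\ge U_Z+g$ on $I$, and
$\tilde v\ge v\ge U_Z=U_Z+g$ outside $I$. Almost everywhere,
$\tilde v'=q'$ on $\{\chi>0\}$ and $\chi'=0$ on $\{\chi=0\}$. Integration by
parts with $q''=1/\lambda$ gives
\[
 \En(v)-\En(\tilde v)
 =-\int\chi-\lambda\int_Jq'\chi'+\frac\lambda2\int\chi'^2
 =\frac\lambda2\int\chi'^2\ge0.
\]
This proves \eqref{eq:repair}.

The functions $\tilde v$ depend measurably on $(a,b)$, are uniformly
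Lipschitz, and agree with $v$ outside a common bounded interval. Their
average over $(a,b)$ lies in $\mathcal V$ and dominates
$U_Z+\E g=U_{Z'}$. Jensen's inequality gives
$\En(\E\tilde v)\le\E\,\En(\tilde v)$. Taking the infimum over $v$ proves
\eqref{eq:atom}.
\end{proof}

\section{Proof of the general lower bound}
\label{app:lower}

We first express Bayes' rule as SR, and then apply Lemma~\ref{lem:atom} once
for each state at each time.

\subsection{Bayesian updates as stochastic roundings}
\label{app:bayes}

Fix a deterministic tester. Draw $\theta$ uniformly from $\{-1,1\}$, draw
the samples from $P_\theta$, and put
\[
 Z_t=\E[\theta\mid M_t],\qquad Z_t^+=\E[\theta\mid M_t,X_{t+1}].
\]
Then $Z_0=0$ and $Z_{t+1}=\E[Z_t^+\mid M_{t+1}]$. If $\mathcal A$ is the
acceptance event,
\begin{equation}\label{eq:adv}
 \adv=2\E[Z_n\one_{\mathcal A}]\le\E|Z_n|\le(\E Z_n^2)^{1/2}.
\end{equation}

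Let $\mu$ be the law of $\delta$ under $P_0$. We use Skorokhod's
decomposition of $\mu$ into two-point laws. Let $(A,B)$ equal $(0,0)$ with
probability $\mu(\{0\})$, and give it the distribution
$(x+y)\mu(-dx)\mu(dy)/\E_0\delta_+$ on $x,y>0$. Direct integration shows
that $Q_{[-A,B]}(0)$ has law $\mu$. For this two-point law, the endpoint of
larger magnitude contributes $AB\max\{A,B\}/(A+B)\ge AB/2$ to the second
moment. Hence
\begin{equation}\label{eq:AB}
 \E\big[AB\,\one\{\max\{A,B\}\ge\tau\}\big]\le2T(\tau).
\end{equation}

Condition on a state $M_t=i$ with $Z_t=z$. If $|z|=1$, the posterior does
not move. Otherwise $X_{t+1}$ has law $(1+z\delta)P_0$ and
$Z_t^+=(z+\delta)/(1+z\delta)$. Multiplication by $1+z\delta$ turns each
mean-zero two-point law into a probability law, under which $Z_t^+$ has mean
$z$. Thus the conditional law of $Z_t^+$ is that of $Q_{[z-a,z+b]}(z)$,
where
\begin{equation}\label{eq:bayescell}
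 a=\frac{A(1-z^2)}{1-zA}\le2A,\qquad
 b=\frac{B(1-z^2)}{1+zB}\le2B.
\end{equation}
The law of $Z_t^+$ is therefore obtained from that of $Z_t$ by rounding the
states one at a time, as in Lemma~\ref{lem:atom}.

\subsection{Proof of Theorem~\ref{thm:main}(i)}

It suffices to treat deterministic testers with $\epsilon=\adv>0$.
Let $m_i=\Pr(M_t=i)$, omitting states of probability zero. By
\eqref{eq:bayescell}, $ab\le4AB$, and $a+b>\lambda m_i$ implies
$\max\{A,B\}\ge\lambda m_i/4$. Equations~\eqref{eq:merge}, \eqref{eq:atom}
and \eqref{eq:AB} give
\[
 \Psi(Z_{t+1})\le\Psi(Z_t^+)\le\Psi(Z_t)+24\sum_im_iT(\lambda m_i/4).
\]
The definition \eqref{eq:Dw} implies
\[
 m_iT(\lambda m_i/4)\le D_{w_t}\max\Big\{m_i,\frac4{\lambda w_t}\Big\}.
\]
There are at most $w_t$ states and their probabilities sum to one. Hence
$\Psi$ increases by at most $24(1+4/\lambda)D_{w_t}$ at this step. Sum over
$t$ and apply Lemma~\ref{lem:area} and \eqref{eq:adv}:
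\[
 \epsilon^2\le\frac43\lambda^2
 +48\Big(1+\frac4\lambda\Big)\sum_{t<n}D_{w_t}.
\]
Choose $\lambda=\epsilon/2$. Since $\epsilon\le1$, we obtain
$\frac23\epsilon^2\le432\,\epsilon^{-1}\sum_{t<n}D_{w_t}$, which is
\eqref{eq:lower}. \qed

\section{A matching tester}
\label{app:upper}

Lemma~\ref{lem:base} constructs a tester that meets \eqref{eq:lower} up to a
constant, although its advantage may be small. Each later stage raises the
advantage and loses only a constant factor in the guaranteed ratio
$\adv^3/n$.

\subsection{Cyclic counters}

\begin{lemma}[Advantage of a cyclic counter]\label{lem:counter}
Let $\alpha$ be a possibly randomized function of one sample, with values in
$(2\pi/k)\mathbb Z$. Put $\varphi_\pm=\E_\pm e^{i\alpha}$ and
$\Delta=|\varphi_+-\varphi_-|$. Suppose $\Delta>0$ and $\E_-\alpha^2\le2V$.
Then there is a tester of width $k$ and length at most $\max\{1,1/(2V)\}$
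whose advantage is at least $\min\{\Delta/V,1\}/64$.
\end{lemma}
\begin{proof}
Let $x=\min\{1/(2V),1/(4\Delta)\}$ and
$L=\max\{1,\lfloor x\rfloor\}\ge x/2$. Store the sum of $L$ independent
angles modulo $2\pi$. Accept with probability
$\frac12[1+\cos(\sum_t\alpha_t-\phi)]$, where $\phi$ is the argument of
$\varphi_+^L-\varphi_-^L$. The advantage is
$\frac12|\varphi_+^L-\varphi_-^L|$. It suffices to show that this is at
least $L\Delta/8$.

The case $L=1$ is immediate. For $L\ge2$, we have $LV\le1/2$ and
$|\varphi_-|\ge\E_-\cos\alpha\ge1-V$, so $|\varphi_-|^L\ge1/2$. Write
$\varphi_+=\varphi_-(1+\zeta)$. Then $\Delta\le|\zeta|\le2\Delta$ and
$L|\zeta|\le1/2$. The binomial expansion gives
\[
 |(1+\zeta)^L-1|\ge L|\zeta|-\big(e^{L|\zeta|}-1-L|\zeta|\big)
 \ge L|\zeta|/2\ge L\Delta/2. \qedhere
\]
\end{proof}

\begin{lemma}[Base tester]\label{lem:base}
If $w\ge40$, there is $\rho\in[1/R,1]$ and a tester of width
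$\lfloor w/2\rfloor$, length at most $2\rho^3/D_w$ and advantage at least
$\rho/2560$.
\end{lemma}
\begin{proof}
The function $T$ is bounded, nonincreasing and left-continuous. The supremum
in \eqref{eq:Dw} is therefore attained at some $\tau\in(0,1/w]$, and
$D_w=w\tau T(\tau)$. Define
\[
 \rho=\min\{1,2w\tau\},\qquad
 \widetilde T=\E_0\big[\delta^2\one\{\tau\le|\delta|\le\rho\}\big].
\]
Then $\rho\ge w\tau\ge1/R$. If $\rho=1$, then $\widetilde T=T(\tau)$.
Otherwise $w\tau<1/2$ and
\[
 T(\tau)-\widetilde T\le T(\rho)\le\frac{D_w}{\min\{1,w\rho\}}
 =T(\tau)\max\Big\{w\tau,\frac1{2w}\Big\}\le\frac{T(\tau)}2.
\]
In both cases $D_w\le2\rho\widetilde T$.

Let $k=\lfloor w/2\rfloor$ and $\omega=2\pi/k\le19/w\le1/2$. Put
\[
 \psi=\frac\delta\rho\,\one\{\tau\le|\delta|\le\rho\},
\]
and let $\alpha$ be the SR of $\psi$ to the neighboring points of
$\omega\mathbb Z$. When $\psi\ne0$, we have $1/(2w)\le|\psi|\le1$. Since zero
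is a grid point, \eqref{eq:cell} gives
\[
 \E[\alpha^2\mid X]\le\psi^2+\omega|\psi|\le40\psi^2.
\]
As $P_-\le2P_0$, we may take $V=40\widetilde T/\rho^2$ in
Lemma~\ref{lem:counter}. Also $\delta\alpha\ge0$ and $|\alpha|\le3/2$, so
$\delta\sin\alpha\ge\delta\alpha/2$. Unbiasedness of SR now gives
\[
 \Delta\ge2\E_0[\delta\sin\alpha]\ge\E_0[\delta\psi]=\widetilde T/\rho.
\]
Lemma~\ref{lem:counter} yields advantage at least $\rho/2560$. Because
$\widetilde T\le\rho^2$, the length is at most
$\rho^2/\widetilde T\le2\rho^3/D_w$.
\end{proof}

\subsection{Composition and proof of Theorem~\ref{thm:main}(ii)}

\begin{lemma}[Widths add under composition]\label{lem:compose}
Suppose an outer tester of width $k$ and length $L$ reads the output bits of
independent runs of an inner tester of width $W$ and length $n$. The
composition can be implemented with width $W+2k$ and length $kLn$.
\end{lemma}
\begin{proof}
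Use the $W$ inner states and two copies of the outer states, called
\emph{waiting} and \emph{finished}. Each outer step receives $k$ blocks of
$n$ samples. In block $i$, the machine runs the inner tester if it is
waiting in state $i$, and ignores the block otherwise. It need not store
$i$ during the run, because the clock determines $i$. At the end of the run
it applies the outer transition and enters the finished copy of the new
state. After block $k$, relabel finished states as waiting. Each outer step
uses exactly one fresh block, chosen independently of its contents.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Consider a tester with output bit $\xi$ and advantage $\epsilon>0$, and let
$k\ge2$. Apply Lemma~\ref{lem:counter} to samples of $\xi$, with
$\alpha=2\pi\xi/k$. Here we may take $V=20/k^2$, and
$\Delta=2\epsilon\sin(\pi/k)\ge4\epsilon/k$. By Lemma~\ref{lem:compose}, we
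obtain advantage at least $\min\{k\epsilon,1\}/320$. The width increases by
$2k$ and the length is multiplied by at most $k^3$.

Start from Lemma~\ref{lem:base} and perform this step $r$ times with
\[
 k=\big\lceil320\,(2560/\rho)^{1/r}\big\rceil.
\]
By induction, the advantage after $j$ steps is at least
$\min\{(k/320)^j\rho/2560,\,1/320\}$. After $r$ steps it is at least
$1/320$. The length is at most
\[
 k^{3r}\cdot\frac{2\rho^3}{D_w}\le\frac{2\cdot2560^3\cdot640^{3r}}{D_w},
\]
and the width is at most $w/2+2rk=w/2+O(rR^{1/r})$.

Fix the randomness without lowering the advantage. Count acceptances in a
sufficiently large constant number of runs, and compare their frequency with
the midpoint of the two acceptance probabilities. Chebyshev's inequality
bounds both errors by $1/3$. By Lemma~\ref{lem:compose}, this adds a
constant to the width and multiplies the length by a constant. The total
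width is at most $w$ when $C$ is large enough.
\end{proof}

\section{Multiple passes and majority}
\label{app:passes}

A standard reduction handles several passes by guessing the states between
them. Used directly, it loses a factor $2^{(p-1)s}$ in advantage and changes
the leading constant in the memory bound. The tail estimate below reduces
this loss to $O(ps)$.

\subsection{A comparison chain of roundings}

For a cell $I$, let $(\mathcal R_Iv)(x)=\E v(Q_I(x))$. This operator replaces
$v$ by its chord on $I$ and preserves pointwise order. Moreover,
\begin{equation}\label{eq:chord}
 U_{Q_I(Y)}=\mathcal R_IU_Y,
\end{equation}
because the left side is affine on $I$ and equals $U_Y$ outside the interior
of $I$.

\begin{lemma}[Displacement after $N$ roundings]\label{lem:chain}
Let $I_1,\dots,I_N$ be fixed cells of length at most $h$, and put
$\sigma=hN^{1/3}$. Let $Y_0=0$ and $Y_k=Q_{I_k}(Y_{k-1})$, with independent
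roundings. Then $\E Y_N^2\le\sigma^2/2$ and, for every integer $j\ge0$,
\begin{equation}\label{eq:tail}
 \E(Y_N-2j\sigma)_+\le4\sigma2^{-j}.
\end{equation}
\end{lemma}
\begin{proof}
For $v\in\mathcal V$, put $g=\mathcal R_Iv-v$. This function vanishes at the
endpoints of $I$. Hence $g'$ is orthogonal to the constant slope of the
chord, and $\int g=\frac12\int_I\nu_I'g'$ because $\nu_I''=-2$. It follows
that
\[
 \En(\mathcal R_Iv)-\En(v)
 =\int_I\Big(\frac12\nu_I'g'-\frac\lambda2g'^2\Big)
 \le\frac1{8\lambda}\int_I(\nu_I')^2=\frac{|I|^3}{24\lambda}.
\]
By \eqref{eq:chord}, $\Psi(Y_N)\le\En(U_{Y_N})\le\sigma^3/(24\lambda)$.
Lemma~\ref{lem:area} with $\lambda=\sigma/2$ gives $\E Y_N^2\le\sigma^2/2$.

After translating the cells, the same bound applies to the remaining
displacement from any time and position. The chain is a martingale. By
Kolmogorov's maximal inequality, its probability of later rising at least
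$\sigma$ above its current position is at most $1/2$. Each step has size at
most $h\le\sigma$, so the first such rise is at most $2\sigma$. The event
$Y_N\ge2j\sigma$ therefore requires $j$ successive rises. The strong Markov
property gives $\Pr(Y_N\ge2j\sigma)\le2^{-j}$. Integrating this tail proves
\eqref{eq:tail}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:passes}]
First consider a deterministic one-pass tester of width $W$, with the
notation of Appendix~\ref{app:bayes}. For the coin, $A=B=2\beta$. Each cell
in \eqref{eq:bayescell} is then deterministic and has length
$4\beta(1-z^2)/(1-4\beta^2z^2)\le4\beta$. There are at most $nW$ cells. List
them in the order in which the states are rounded, and let $Y$ be the
endpoint of the corresponding chain in Lemma~\ref{lem:chain}. Degenerate
cells may be appended so that $N=nW$.

Rounding one state on a cell $I$ turns a potential $U$ into a convex function
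that equals $U$ outside the interior of $I$. The new potential is therefore
at most $\mathcal R_IU$. Passing from $Z_t^+$ to $Z_{t+1}$ only lowers the
potential. Induction and \eqref{eq:chord} give $U_{Z_n}\le U_Y$, and hence
$\E(Z_n-x)_+\le\E(Y-x)_+$ for $x\ge0$. With $\sigma=4\beta(nW)^{1/3}$,
\eqref{eq:tail} yields
\begin{equation}\label{eq:rare}
 \adv=2\E[Z_n\one_{\mathcal A}]
 \le4j\sigma\Pr(\mathcal A)+8\sigma2^{-j}.
\end{equation}
Here $\Pr$ refers to the mixture $(P_+^{\otimes n}+P_-^{\otimes n})/2$.

Now take a deterministic $p$-pass tester. For each sequence $e$ of $p-1$
states, let $\mathcal A_e$ be the event that the first $p-1$ passes end in
these states and the tester accepts. A one-pass tester of width $W=2^{ps}$
recognizes $\mathcal A_e$: it runs all $p$ passes in parallel from the
starting states prescribed by $e$, and checks their final states. The
$2^{(p-1)s}$ events $\mathcal A_e$ partition the acceptance event. Sum
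\eqref{eq:rare} over $e$ with $j=(p-1)s$ to obtain
\[
 \adv\le\big(4(p-1)s+8\big)\cdot4\beta\,(n2^{ps})^{1/3}.
\]
Averaging extends this to randomized testers, and complementing the output
gives \eqref{eq:passes}. If $\adv\ge1/3$ and $\beta=n^{-c}$, then
$2^{ps}\ge n^{3c-1}/(48(ps+2))^3$. This gives the stated bound on $ps$ when
$ps\le\log_2n$, and that bound is immediate otherwise.
\end{proof}

\subsection{Counting in several passes}

Write the tosses as $X_t\in\{-1,1\}$ and let $S_n=\sum_tX_t$. The following
construction uses the classical fractional form of the Chinese remainder
theorem.

\begin{lemma}[Approximate sum]\label{lem:crt}
Fix $p\ge1$, $K\ge1$ and $\eta>0$. A deterministic $p$-pass algorithm with
$\frac1{2p}\log_2n+O_{p,K,\eta}(1)$ bits returns $S_n$ within $\eta\sqrt n$
whenever $|S_n|\le K\sqrt n$.
\end{lemma}
\begin{proof}
Let $y=(4K\sqrt n)^{1/p}$. By Bertrand's postulate, choose a prime
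$q_i\in(2^{i-1}y,2^iy]$ for each $i\le p$. Their product satisfies
$4K\sqrt n\le q=O_{p,K}(\sqrt n)$. There are integers $c_i$ with
$\sum_ic_i/q_i=1/q$.

Pass $i$ computes $S_n$ modulo $q_i$. At its end, round $c_iS_n/q_i$ modulo
one to a multiple of $1/L$, and add it modulo one to a register with $L$
states. The final register equals $S_n/q$ modulo one, with error at most
$p/L$. If $L\ge8p$ and $|S_n/q|\le1/4$, its representative in $(-1/2,1/2]$,
multiplied by $q$, is within $pq/L$ of $S_n$. A constant $L$ makes this error
at most $\eta\sqrt n$. The width is $L\max_iq_i=O(n^{1/(2p)})$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:passes}]
Use only the first $n_0=\lceil\beta^{-2}\rceil$ tosses. Their sum has
variance at most $n_0$, and its mean has magnitude between $2\sqrt{n_0}$ and
$3\sqrt{n_0}$. It lies within $1.9\sqrt{n_0}$ of its mean with probability at
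least $1-1.9^{-2}>2/3$. On this event, Lemma~\ref{lem:crt} with $K=5$ and
$\eta=0.05$ returns a number with the sign of the bias. The memory is
$\frac1p\log_2(1/\beta)+O_p(1)$ bits.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:majority}}
\label{app:majority}

\emph{Upper bound.} By the central limit theorem, there are $K$ and $\eta$
such that $\eta\sqrt n<|S_n|\le K\sqrt n$ with probability at least
$\frac12+\gamma$ for all large $n$. Output the sign of the estimate in
Lemma~\ref{lem:crt}.

\emph{Lower bound.} Let $f(X)\in[0,1]$ be the probability that the algorithm
outputs $+1$. The success condition gives $\E[f\sgn S_n]\ge\gamma$ for fair
tosses. For fixed $u>0$ and $n>u^2$, define
\[
 H_u=\prod_t\Big(1+\frac{uX_t}{\sqrt n}\Big)
     -\prod_t\Big(1-\frac{uX_t}{\sqrt n}\Big)
 =2\Big(1-\frac{u^2}n\Big)^{n/2}
   \sinh\Big(S_n\operatorname{artanh}\frac u{\sqrt n}\Big).
\]
Then $\E[fH_u]$ is the advantage of the algorithm at bias
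$\beta=u/(2\sqrt n)$. Each product has second moment at most $e^{u^2}$.
For finitely many values of $u$, the variables $\sgn S_n$ and $H_u$ converge
jointly in law to $\sgn G$ and $2e^{-u^2/2}\sinh(uG)$, where $G\sim N(0,1)$.

The functions $x\mapsto e^{ux}$, $u\in\R$, span a dense subspace of Gaussian
$L^2$, by uniqueness of Laplace transforms. Taking odd parts shows that
$\sgn$ lies in the closed span of the functions $\sinh(ux)$, $u>0$. By
uniform integrability, there are finitely many $u_i>0$ and $c_i\in\R$,
depending only on $\gamma$, such that
\[
 \E\Big|\sgn S_n-\sum_ic_iH_{u_i}\Big|\le\gamma/2
\]
for all large $n$. Hence $|\E[fH_{u_i}]|\ge\gamma/(2\sum_j|c_j|)$ for some
$i$. Applying \eqref{eq:passes} at this bias gives
\[
 \big((p-1)s+2\big)^3\,2^{ps}\ge c_\gamma\sqrt n
\]
for a constant $c_\gamma>0$. For $p=1$, this is
$s\ge\frac12\log_2n-O_\gamma(1)$. For general $p$, it gives
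$ps\ge\frac12\log_2n-3\log_2\log_2n-O_\gamma(1)$. \qed

\end{document}
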